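# Which Smoothing Rules Make Parallel Mean-Field Inference Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel mean-field updates are usually stabilized by averaging over past iterations, through damping, momentum or a sliding window. Sufficient conditions for convergence are known for a few such rules. We ask which linear rules work at all, and how much repulsion each one tolerates.

For random fields of arbitrary order, and for averaging in either natural or mean parameters, we answer both questions exactly. A rule has a convergence guarantee if and only if it mixes past iterates and past targets with nonnegative weights that do not increase with age. A rule with mean lag $\tau$ tolerates curvature at most $4\tau-2$. In natural parameters, only the damping of Baqué et al. attains this bound. For their momentum variant we find the threshold in closed form, and it shows that adding damping can destroy convergence.

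## 1. Introduction

Segmentation, detection and many other labeling tasks are posed as inference in Conditional Random Fields (CRFs). Mean-field inference suits large instances because all variables can be updated at once. With repulsive potentials, however, simultaneous updates may oscillate, so implementations smooth them over time.

Baqué, Bagautdinov, Fleuret and Fua [1] justified one way of doing so. They proved that exponential damping of the natural parameters converges when it is strong enough relative to the curvature of the energy. They also proposed a momentum variant, without a convergence proof.

Both are members of an infinite-dimensional family of linear smoothing rules. It is natural to ask whether exponential damping is special in this family, or whether a better choice of weights would give more stability at the same speed. We obtain three results.

- We list all rules, in natural or in mean parameters, that converge on every field of small enough curvature. We give the exact curvature threshold of each.
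- We bound the threshold sharply in terms of the lag. The damping of [1] is the unique optimal rule in natural parameters.
- We compute the threshold of momentum. It is governed by the *ratio* of its two memory lengths. When they are equal, the guarantee is that of the undamped method, however small the step.

The failures that we construct occur from uniform marginals and persist under small perturbations of the start.

## 2. Background and Related Work

### 2.1. Conditional Random Fields

Let $X_1,\dots,X_N$ be discrete variables with $P(X)\propto\exp\sum_I\phi_I(X_I)$. As in [1], the sets $I\subset\{1,\dots,N\}$ may have any size.

### 2.2. Mean-Field Inference

A product distribution is described by its marginals $q$, which range over a product of simplices $\mathcal M$. Let $\mathcal H(q)$ be its entropy and $\mathcal E(q)$ the expectation of $-\sum_I\phi_I$. The stationary points of $\mathcal E-\mathcal H$ are the *fixed points*
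$$q_{i,l}\propto\exp[-\nabla\mathcal E(q)_{i,l}].$$

We say that a field has *curvature at most $L$* if $\frac L2\|q\|^2-\mathcal E$ is convex on $\mathcal M$. This limits repulsion and leaves attraction free. In the pairwise case one can take for $L$ the top eigenvalue of the potential matrix, which is how [1] sets its step size. If $\frac L2\|q\|^2+\mathcal E$ is also convex, we call the field *$L$-smooth*.

**Damping.** Concave energies need no smoothing [2]. Damping the natural parameters with step $\eta=1/(1+d)$, which we call FIXED, is shown in [1] to converge for $L<d$. For damping of the mean parameters, called ADHOC there, the analysis of Lê-Huu and Alahari [3] gives convergence for $L<4/\eta-2$.

**Windows.** Marcus and Westervelt [4] showed that averaging the last $M$ states of a pairwise network multiplies the tolerated repulsion by $M$.

Each of these results concerns one rule. We know of no earlier classification or optimality theorem for the whole family.

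### 2.3. Multipliers and Cycles

Our convergence proofs use Zames–Falb multipliers [5], which Lessard et al. [6] applied to optimization methods. Kharitenko and Scherer [7] showed by duality on periodic signals that this test is exact when the nonlinearity ranges over a whole slope-restricted class in all dimensions. It is not exact in general [8]. Goujaud et al. [9] built robust polygonal cycles for the heavy-ball method on strongly convex functions. See [10, 11] for later work on such cycles.

We borrow the duality idea of [7] and the polygons of [9]. Their theorems do not apply directly, because our objective is nonconvex, one nonlinearity is the fixed softmax, and the other must come from a random field. The main new step is that we *solve* the resulting multiplier problem, using the Wiener–Hopf factorization of random walks [12].

## 3. Method

We first define the rules and reduce their convergence to a condition on two sequences. We then solve that condition. Proofs are in the supplementary material.

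### 3.1. Smoothing Rules

A *rule* is a pair of real, exponentially decaying sequences $(v_k)_{k\ge0}$ and $(w_k)_{k\ge0}$, each summing to one. We require $v_k\ge0$, so that averaged marginals remain marginals, and $v_0w_0\ne0$, so that the newest information is used. For $t\ge0$ the rule computes
$$
\theta^t=\sum_{k\ge0}w_k\,g^{t-1-k},\qquad q^t_{i,l}\propto e^{-\theta^t_{i,l}},\qquad p^t=\sum_{k\ge0}v_k\,q^{t-k},\qquad g^t=\nabla\mathcal E(p^t).\tag{1}
$$
Its *history* consists of any $q^t\in\mathcal M$ and any bounded $g^t$ for $t<0$. The *uniform start* has uniform $q^t$ and $g^t=0$.

We identify sequences with their power series. A rule acts *in natural parameters* if $v(z)=1$, and *in mean parameters* if $w(z)=1$. With $\alpha=1-\eta\in[0,1)$, FIXED has $w=\eta/(1-\alpha z)$, and ADHOC has this series as $v$.

The *lag* of a rule is its mean delay,
$$\tau=1+v'(1)+w'(1).$$
It measures the cost of smoothing. For $\tau>0$, a slow mode that contracts by $1-\epsilon$ without smoothing contracts by $1-\epsilon/\tau+O(\epsilon^2)$ with it.

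A rule *converges* on a field if, for every history, $q^{t+1}-q^t\to0$ and all limit points of $q^t$ are fixed points. It *oscillates* if $q^{t+1}-q^t\not\to0$ for every history uniformly close enough to the uniform start. Its *threshold* is
$$L^*=\sup\{L>0:\text{ it converges on every field of curvature at most }L\},$$
with $\sup\emptyset=0$.

### 3.2. Certificates

For a nonnegative summable sequence $c$ on $\mathbb Z\setminus\{0\}$ and $|z|=1$, put $\Pi_c(z)=\sum_kc_k(1-z^k)$. A *certificate* is a pair $c,e$ of such sequences, not both zero, such that on the unit circle

- **(C1)** $z\,w(z)\,\Pi_c(z)+v(\bar z)\,\Pi_e(z)=0$;
- **(C2)** every zero $\zeta\ne1$ of $\Pi_c$ is a zero of $v$.

Its *level* is the largest $L$ such that, on the unit circle,
$$2\operatorname{Re}\Pi_c\ \ge\ L\,|v|^2\operatorname{Re}\Pi_e.\tag{2}$$

**Proposition 1.** *A rule has $L^*>0$ if and only if it has a certificate. In that case $L^*$ is the maximum level of its certificates. For every rule and every $L>L^*$, the rule oscillates on some binary field of curvature at most $L$.*

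Intuitively, $c_k$ and $e_k$ weight the convexity inequalities, for the entropy and the energy respectively, between iterates that are $k$ steps apart. Condition (C1) makes the gradients cancel in their sum.

### 3.3. The Convergent Rules

Call a series *fading* if it can be written as
$$
\frac{B(z)}{1-zA(z)},\qquad a_0\ge a_1\ge\dots\ge0,\quad b_0\ge b_1\ge\dots\ge0,\quad A(1)+B(1)=1,\tag{3}
$$
where $A=\sum_{k\ge0} a_kz^k$ and $B=\sum_{k\ge0} b_kz^k\neq0$. In natural parameters this is the update
$$\theta^{t+1}=\sum_{k\ge0}a_k\,\theta^{t-k}+\sum_{k\ge0}b_k\,g^{t-k}.$$
For such a representation define
$$
\rho_A(\omega)=1-\cos\omega+\sum_{k\ge1}(a_{k-1}-a_k)(1-\cos k\omega),\qquad
\rho_B(\omega)=\sum_{k\ge1}(b_{k-1}-b_k)(1-\cos k\omega).
$$

**Theorem 1.**

*(a) A rule in natural parameters has $L^*>0$ if and only if $w$ is fading. Then*
$$L^*=\max_{A,B}\ \inf_\omega\ \frac{2\rho_A(\omega)}{\rho_B(\omega)}.$$

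*(b) A rule in mean parameters has $L^*>0$ if and only if $v$ is fading. Then*
$$L^*=\max_{A,B}\ \inf_\omega\ \frac{2\rho_B(\omega)}{|v(e^{i\omega})|^2\rho_A(\omega)}.$$

*(c) If some $w_k$ is negative, then $L^*=0$, whatever $v$ is.*

*The maxima run over the representations (3), and the infima omit zeros of the denominator.*

Thus the two parameter spaces admit the same weight sequences, although with different thresholds. Any other choice oscillates on fields with arbitrarily weak repulsion.

The reason is that $\Pi_c$ and $\Pi_e$ are the symbols of two random walks. Each factors into an upward part and a downward part. Since a rule uses only the past, (C1) splits into one equation for each direction.

### 3.4. Fixed Step Size

**Theorem 2.** *Every rule with $L^*>0$ satisfies*
$$L^*\le4\tau-2.$$
*Among such rules in natural parameters, equality holds if and only if the rule is FIXED. Moreover, every rule oscillates on some $L$-smooth field as soon as $L>8|\tau|+2$.*

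The exact threshold of FIXED is therefore $4d+2$. Every other way of averaging gradients with the same lag has a strictly smaller one. Averaging in both spaces cannot exceed it, and restricting to smooth fields can gain at most a factor that tends to two as $\tau$ grows.

### 3.5. Momentum

The momentum variant of [1] replaces the gradient in FIXED by its exponential average with decay $\gamma\in[0,1)$. We take this average to include the current gradient. Then
$$v=1,\qquad w(z)=\frac{(1-\alpha)(1-\gamma)}{(1-\alpha z)(1-\gamma z)}.$$
Let $\ell(x)=(1+x)/(1-x)$.

**Theorem 3.** *For momentum,*
$$L^*=2\max\left\{\frac{\ell(\alpha)}{\ell(\gamma)},\ \frac{\ell(\gamma)}{\ell(\alpha)}\right\}.$$
*There is an absolute constant $C$ such that, for all $\alpha$ and $\gamma$, momentum oscillates on some $CL^*$-smooth field.*

Linearization gives a different picture. The period-two instability of a fixed point appears only at curvature $2/w(-1)=2\ell(\alpha)\ell(\gamma)$. Locally the two averages reinforce each other, whereas in the global threshold they offset each other.

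## 4. Comparative Results

The table lists exact thresholds for the usual baselines and variants.

| Rule | Lag $\tau$ | Threshold $L^*$ |
|---|---|---|
| No smoothing | $1$ | $2$ |
| ADHOC | $1/\eta$ | $4/\eta-2$ |
| FIXED | $1/\eta$ | $4/\eta-2$ |
| Average of the last $M$ marginals | $(M+1)/2$ | $2M$ |
| Average of the last $M$ gradients | $(M+1)/2$ | $2/M$ |
| Momentum with $\gamma=1-\eta$ | $2/\eta-1$ | $2$ |
| Extrapolation $w=1+\beta-\beta z$, $\beta>0$ | $1-\beta$ | $0$ |

**Finite memory.** If $v=1$ and $w$ has finite support, then $L^*=2/(2\tau-1)$ when $w$ is nonincreasing, and $L^*=0$ otherwise. Every nontrivial finite average of gradients thus has a weaker guarantee than no smoothing.

**More damping can hurt.** The experiments of [1] use $\gamma=0.95$. For this value,
$$L^*=\max\left\{\frac{78}{1+2d},\ \frac{2(1+2d)}{39}\right\}.$$
Apply Proposition 1 with $d=19$ and $L=3$. It gives a single field on which momentum converges for all $d\le12$ and all $d\ge29$, but oscillates for $d=19$.

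## 5. Discussion and Future Work

Exponential damping, obtained in [1] from a proximal argument, is also singled out by an extremal property: it is the most stable way to average gradients at a given lag.

Our convergence statements hold for all fields, but the matching counterexamples use a high-order potential that depends on label counts. Thresholds for fields of bounded order can be larger. For example, $\nabla\mathcal E$ is affine on pairwise fields, so the two windows in the table coincide there. We leave these restricted thresholds open, as well as the borderline case $L=L^*$ and the nonlinear adaptive and ADAM variants of [1].

## Supplementary Material

Let $(Sx)^t=x^{t+1}$, $V=v(S^{-1})$ and $W=S^{-1}w(S^{-1})$. Then (1) reads $\theta=Wg$ and $p=Vq$. Inner products of sequences include a sum over time, taken over one period for periodic sequences. Write $C_j=\sum k^jc_k$ and $E_j=\sum k^je_k$.

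### A. Certificates Imply Convergence

**Lemma 1.** *Let $c,e$, not both zero, satisfy (C1).*

1. *Both are nonzero and have finite second moments, and $C_2+E_2=2\tau E_1$.*
2. *If $\Pi_c(\zeta)=\Pi_e(\zeta)=0$, then $\zeta w(\zeta)=v(\bar\zeta)$.*
3. *If (C2) also holds, the level is positive and at most*
$$\frac{2C_2}{E_2}=4\tau\frac{E_1}{E_2}-2\le4|\tau|-2.\tag{4}$$

*Proof.* For $z=e^{i\omega}$ near $1$, we have $\Pi_e=-r\Pi_c$, where
$$r=zw(z)/v(\bar z)=1+i\tau\omega+O(\omega^2).$$
So both sequences are nonzero, and
$$\operatorname{Re}\Pi_c+\operatorname{Re}\Pi_e=O(|\omega|\,|\Pi_c|).$$
Cauchy–Schwarz gives $|\Pi_c|^2\le2\|c\|_1\operatorname{Re}\Pi_c$. Both real parts are nonnegative, so both are $O(\omega^2)$. Fatou's lemma gives $C_2,E_2<\infty$. Expanding $\Pi_e=-r\Pi_c$ to second order yields $E_1=-C_1$ and $C_2+E_2=2\tau E_1$.

At a common zero, $\zeta^k=1$ on both supports, so both symbols are invariant under $z\mapsto\zeta z$. Write (C1) at $\zeta z$, divide by $\Pi_c(z)$ and let $z\to1$. This proves part 2.

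The symbol $\Pi_c$ has finitely many zeros $\zeta$, and $\operatorname{Re}\Pi_c\ge\epsilon|z-\zeta|^2$ near each. At each of them $|v|^2\operatorname{Re}\Pi_e=O(|z-\zeta|^2)$, by part 1 or by (C2). So the level is positive. Letting $z\to1$ in (2) and using $|E_1|\le E_2$ gives (4). ∎

**Lemma 2.** *A rule with a certificate of level $L'$ converges on every field of curvature at most $L$, for $0<L<L'$.*

*Proof.* If $\sum_lu_l=0$, then $\sum_lu_l^2/q_{i,l}\ge\|u\|_1^2\ge2\|u\|^2$. Hence $-\mathcal H-\|q\|^2$ is convex on $\mathcal M$, and it has subgradient $-\theta^t-2q^t$ at $q^t$. Likewise $Lp^t-g^t$ is a subgradient of $\frac L2\|\cdot\|^2-\mathcal E$ at $p^t$. These functions and sequences are all bounded.

A subgradient $y^t$ of a convex function $\Phi$ at $x^t$ satisfies
$$\langle y^t,x^t-x^{t+k}\rangle\ge\Phi(x^t)-\Phi(x^{t+k}).$$
Let $x_T$ denote $x$ set to zero outside $[0,T]$. Telescoping gives $\langle y_T,(1-S^k)x_T\rangle\ge-O(|k|)$, uniformly in $T$. Summing with weights $c_k$ and $e_k$, we get
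$$\langle-\theta_T-2q_T,\Pi_c(S)q_T\rangle+\langle Lp_T-g_T,\Pi_e(S)p_T\rangle\ge-O(1).$$

By exponential decay, $\theta_T-Wg_T$ and $p_T-Vq_T$ have bounded $\ell^1$ norms. We may therefore substitute $Wg_T$ and $Vq_T$ at a cost of $O(1)$. The terms containing $g_T$ then cancel by (C1). By Parseval's identity and (2), what remains is at most
$$-2(1-L/L')\langle q_T,\Pi_c(S)q_T\rangle=-(1-L/L')\sum_kc_k\|(1-S^k)q_T\|^2.$$
Thus $q^{t+k}-q^t\to0$ whenever $c_k>0$. The same follows for $k=n$, the greatest common divisor of the support of $c$.

By (C2), $v$ vanishes at the $n$-th roots of unity other than $1$. So it gives mass $1/n$ to each residue class modulo $n$, and
$$p^{t+1}-p^t=(q^{t+1}-q^{t+1-n})/n+o(1)\to0.$$
The increments of $g$, $\theta$ and $q$ then tend to zero in turn. Consequently $\theta^t-g^t\to0$ and $p^t-q^t\to0$. Hence $\theta^t-\nabla\mathcal E(q^t)\to0$, and every limit point is a fixed point. ∎

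### B. Oscillating Fields

For labels $\pm1$, use one coordinate $m_i=q_{i,+}-q_{i,-}$ per variable, and write the expected energy as $f(m)$. Then (1) becomes
$$\theta=Wg,\qquad m=-\tanh\theta,\qquad p=Vm,\qquad g^t=\nabla f(p^t).\tag{5}$$
Since $\|q-q'\|^2=\|m-m'\|^2/2$, a Hessian bound $\lambda$ on $f$ corresponds to curvature $2\lambda$.

A *flat cycle* is a periodic solution of (5) with nonconstant $p$, in which $f$ is replaced by a smooth function $\psi$ on $\mathbb R^n$ that is affine near each $p^t$.

**Lemma 3.** *Let $L>2\lambda>0$. If there is a flat cycle with $\nabla^2\psi\preceq\lambda I$, the rule oscillates on a binary field of curvature at most $L$. If $\|\nabla^2\psi\|\le\lambda$, the field can be taken $L$-smooth.*

*Proof.* We build a clock, use it to steer the uniform start onto the cycle, and realize the result as a field.

*The clock.* Take $0<\mu<\min\{\lambda,1/(2\|w\|_1)\}$ and $f_0(x)=-hx-\mu x^2/2$. Run (5) on $f_0$ from the zero history, and call the resulting values of $p$ $x^t$. Let $x^\infty$ be the unique solution of $x=\tanh(h+\mu x)$. We have
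$$\limsup|x^t-x^\infty|\le\mu\|w\|_1\limsup|x^t-x^\infty|,$$
so $x^t\to x^\infty$.

Each $x^t$, $0\le t\le\infty$, is analytic in $(h,\mu)$. At $h=0$, its derivative in $h$ is $0$ for $t=0$ and $1/(1-\mu)$ for $t=\infty$. For other $t$ it is a polynomial in $\mu$ of degree $t-1$, with leading coefficient $(v_0w_0)^t$. These countably many analytic functions are therefore pairwise different. We fix $(h,\mu)$ at which all their values are distinct.

*Steering.* Denote the cycle by $(p_*^t,g_*^t)$. Starting from the zero history, feed the gradients $g_*^t$, $t\ge0$, into the first three equations of (5). The output $\hat p^t$ satisfies $\hat p^t-p_*^t\to0$. Choose $T$ such that, for $t\ge T$, we have $\nabla\psi=g_*^t$ on a ball of fixed radius about $\hat p^t$.

Take smooth functions $\beta_0,\dots,\beta_T$ with values in $[0,1]$ and disjoint supports. Require $\beta_t=1$ near $x^t$ for $t<T$, and $\beta_T=1$ near the compact set $\{x^t:T\le t\le\infty\}$. For $y\in\mathbb R^R$ with average $\bar y$, put
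$$F(p,y)=\sum_{j=1}^Rf_0(y_j)+\sum_{t<T}\beta_t(\bar y)\langle g_*^t,p\rangle+\beta_T(\bar y)\psi(p).$$
On the cube $[-1,1]^{n+R}$, in operator norm,
$$\nabla^2F=\operatorname{diag}(\beta_T\nabla^2\psi,-\mu I)+O(R^{-1/2}).$$
Fix $R$ so large that the error is below $L/2-\lambda$. For some $\delta>0$ and all $t\ge0$,
$$\nabla F(p,y)=(g_*^t,\,-h\mathbf 1-\mu y)\quad\text{whenever}\quad\|(p,y)-(\hat p^t,x^t\mathbf 1)\|_\infty\le\delta.\tag{6}$$
So $(\hat p^t,x^t\mathbf1)$ is the run of (5) on $F$ from the zero history. We call it the reference run.

*The field.* Replace each of the $n+R$ coordinates by a block of $r$ binary variables. Let the energy be $r$ times $F$ evaluated at the block averages.

Derivatives of the expected energy are expectations of finite differences. Flipping a variable moves its block average by $2/r$, and each block average has variance at most $1/r$. Hence the derivative for a variable in block $i$ is $\partial_iF+O(r^{-1/2})$. The mixed derivative for distinct variables in blocks $i,j$ is $r^{-1}(\partial_{ij}F+O(r^{-1/2}))$. Here $F$ is evaluated at the expected block averages, and the errors are uniform. Diagonal second derivatives vanish. The Hessian is therefore
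$$\nabla^2F\otimes\mathbf 1\mathbf 1^\top/r+O(r^{-1/2})$$
in operator norm. For large $r$ it satisfies the required one-sided or two-sided bound.

Start this field from a history within $\delta/\|w\|_1$ of zero, and compare each variable with its coordinate in the reference run. Suppose the errors in $m$ are at most $\delta$ up to time $t$. Then so are those in $p$. By (6), the errors in $g$ are at most $\mu\delta+O(r^{-1/2})\le\delta/\|w\|_1$, for large $r$. Hence the error in $m^{t+1}$ is at most $\delta$, and by induction this holds for all times.

The reference run approaches a nonconstant cycle, and $\delta$ may be chosen as small as we like before $r$. So the rule oscillates. ∎

For a $K$-periodic scalar sequence $g$, with $K\ge2$, put $p=-V\tanh(Wg)$ and define
$$\sigma_k(g)=\langle\lambda p-g,(1-S^k)p\rangle,\qquad\tilde\sigma_k(g)=\langle\lambda p-g,(1-S^k)(\lambda p+g)\rangle.$$

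**Lemma 4.** *If finitely many sequences $g_j$ satisfy $\sum_j\sigma_k(g_j)>0$ for all $0<k<K$, there is a flat cycle with $\nabla^2\psi\preceq\lambda I$. If they do so with $\tilde\sigma$ in place of $\sigma$, there is one with $\|\nabla^2\psi\|\le\lambda$.*

*Proof.* Use all $K$ shifts of all the $g_j$ as the coordinates of a vector sequence $g^t$, with corresponding $p^t$. Then $\|p^t\|$ is constant, and the first hypothesis says that
$$\langle g^t,p^s-p^t\rangle+\tfrac\lambda2\|p^s-p^t\|^2>0\qquad(s\not\equiv t \bmod K).$$
Put
$$\psi(x)=\min_t\Big[\langle g^t,x-p^t\rangle+\tfrac\lambda2(\|x-p^t\|-\epsilon)_+^2\Big].$$
The function $\psi-\frac\lambda2\|x\|^2$ is a minimum of concave functions. For small $\epsilon$, the $t$-th term is the smallest near $p^t$, and it is affine there.

For the second claim, put $Y^t=\lambda p^t-g^t$ and $Z^t=\lambda p^t+g^t$. The hypothesis says that $\langle Y^t,Z^s-Z^t\rangle<0$ for $s\not\equiv t$. With the Huber function $H(x)=\frac12\|x\|^2-\frac12(\|x\|-\epsilon)_+^2$, define
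$$\Gamma(x)=\max_t\big[\langle Y^t,x-Z^t\rangle+H(x-Z^t)\big].$$
For small $\epsilon$, the $t$-th term is the largest near $Z^t$. The Moreau envelope
$$\hat\Gamma(u)=\min_x\big[\Gamma(x)+\tfrac12\|u-x\|^2\big]$$
is convex with $1$-Lipschitz gradient. Near $u=2\lambda p^t$ the minimizer is $u/2+g^t$, so the gradient is $u/2-g^t$. Therefore
$$\psi(x)=\tfrac\lambda2\|x\|^2-\hat\Gamma(2\lambda x)/(2\lambda)$$
has a $\lambda$-Lipschitz gradient that equals $g^t$ near $p^t$.

In both cases the strict inequalities force $p$ to be nonconstant. Convolution with a narrow mollifier makes $\psi$ smooth and preserves the other properties. ∎

**Proof of Proposition 1.** Let $L^\circ\in[0,\infty]$ be the infimum of $2\lambda$ over those $\lambda>0$ that admit a flat cycle with $\nabla^2\psi\preceq\lambda I$. By Lemmas 2 and 3, every level is at most $L^*$, and $L^*\le L^\circ$.

We show that for each finite $L\in(0,L^\circ]$ there is a certificate of level at least $L$. Then $L^\circ$ is finite by (4), so $L^*=L^\circ$ and all claims follow.

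*A fixed period.* Let $0<\lambda<L/2$. The function $w$ has finitely many zeros on the circle, and $w(1)=1$. So $W$ is invertible on $K$-periodic sequences for every large prime $K$.

By Lemma 4 and rational approximation of coefficients, the convex cone generated by the vectors $(\sigma_k(g))_{0<k<K}$ misses the open positive orthant. Separation gives a nonzero $e\ge0$ with $\sum_ke_k\sigma_k(g)\le0$ for all $g$. In terms of the circulant matrix $D=-(W^\top)^{-1}\Pi_e(S)V$, this reads
$$\langle\theta,D\tanh\theta\rangle\ge\lambda\langle V\tanh\theta,\Pi_e(S)V\tanh\theta\rangle\ge0\qquad\text{for all }\theta\in\mathbb R^K.\tag{7}$$

Scaling $\theta$ to infinity gives $\langle\theta,D\operatorname{sign}\theta\rangle\ge0$ when no entry of $\theta$ vanishes. Fix $s\ne t$. Keep entry $t$ positive and all others negative, and let $\theta$ tend to minus the $s$-th basis vector. Since $D\mathbf1=0$, we obtain $D_{st}\le0$. Hence $D=\Pi_c(S)$ for some $c\ge0$, and
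$$W^\top\Pi_c(S)+V\Pi_e(S)=0\quad\text{on }\mathbb R^K.\tag{8}$$
Scaling $\theta$ to zero in (7) gives $\operatorname{Re}\Pi_c\ge\lambda|v|^2\operatorname{Re}\Pi_e$ at all $K$-th roots of unity.

*The limit.* Index these sequences by $|k|<K/2$, and normalize their combined mass to one. Let $K\to\infty$ and $\lambda\uparrow L/2$. Along a subsequence they converge pointwise to sequences $c,e$, losing masses $\delta_c,\delta_e\ge0$. Each entry of (8) passes to the limit by dominated convergence, which gives
$$zw(z)(\Pi_c+\delta_c)+v(\bar z)(\Pi_e+\delta_e)=0.$$
At $z=1$ we find $\delta_c+\delta_e=0$. So the convergence holds in $\ell^1$ and the symbols converge uniformly. The limit is nonzero and satisfies (C1) and (2).

*Condition (C2).* Suppose that $\Pi_c(\zeta)=0$, $\zeta\ne1$ and $v(\zeta)\ne0$. Then $\zeta$ is a root of unity of some order $K\ge2$, and $\Pi_e(\zeta)=0$ by (C1). Take $g^t=\operatorname{Re}(\zeta^t/v(\zeta))$. Lemma 1(2) gives $Wg=V^\top g=\theta$, where $\theta^t=\operatorname{Re}\zeta^t$. For every $\lambda>0$ and $0<k<K$,
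$$\sigma_k(g)=\lambda\langle p,(1-S^k)p\rangle+\langle\theta,(1-S^k)\tanh\theta\rangle>0.$$
Indeed, the first term is nonnegative. The second is positive by the strict rearrangement inequality, since $S^k\theta\ne\theta$. Lemma 4 now gives $L^\circ=0$, a contradiction. ∎

### C. Proof of Theorem 1

We use the Wiener–Hopf factorization [12, XII.2 and XVIII.3], in the following form. For a nonzero finite measure $c$ on $\mathbb Z\setminus\{0\}$,
$$\Pi_c(z)=\kappa_c\,(1-\chi_c^+(z))\,(1-\chi_c^-(\bar z)),\qquad\kappa_c>0.$$
Here $\chi_c^\pm$ are generating functions of subprobability measures on the positive integers, namely the strict ladder heights of the walk with step law $c/\|c\|_1$. If the walk has a finite nonzero mean, one of these measures has mass less than one, and the other has mass one and finite mean.

Let $c,e$ be a certificate. By Lemma 1 both walks have finite nonzero means. Substituting the factorizations in (C1) gives, at all but finitely many points of the circle,
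$$
\kappa_c(1-z)w(z)\frac{1-\chi_c^+(z)}{1-\chi_e^+(z)}=\kappa_e(1-z^{-1})v(z^{-1})\frac{1-\chi_e^-(z^{-1})}{1-\chi_c^-(z^{-1})}.\tag{9}
$$
The left side is holomorphic inside the circle, and the right side is holomorphic outside.

Both sides are also bounded. Each function $1-\chi$ has finitely many zeros in the closed disc, all on the circle. At each of them its derivative is finite and nonzero, by the finite mean. A zero of the right denominator is a zero of $\Pi_c$, so $(1-\bar z)v(\bar z)$ vanishes there by (C2). A zero $\zeta\neq1$ of the left denominator is a zero of $\Pi_e$. There $w(\zeta)=0$, by (C1) if $\Pi_c(\zeta)\ne0$, and by Lemma 1(2) and (C2) otherwise. So all zeros of the denominators are cancelled.

By Morera's theorem and removability of bounded singularities, the two sides form one bounded entire function, which is constant. Evaluating at $0$ and at $\infty$, we obtain
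$$
w(z)=w_0\,\frac{1-\chi_e^+(z)}{(1-z)(1-\chi_c^+(z))},\qquad v(z)=v_0\,\frac{1-\chi_c^-(z)}{(1-z)(1-\chi_e^-(z))},\tag{10}
$$
with $w_0=v_0\kappa_e/\kappa_c>0$. The series $(1-\chi)/(1-z)$ and $1/(1-\chi)$ have nonnegative coefficients. Hence $w_k\ge0$, which proves (c).

Suppose that $v=1$. Then $(1-z)(1-\chi_e^-)=1-\chi_c^-$. So the coefficient of $z$ in $\chi_c^-$ is at least one, which forces $\chi_c^-(z)=z$. Rescale the certificate so that $\kappa_c=1$, and put $zA=\chi_c^+$ and $B=w\,(1-zA)$. With (C1) we get
$$\Pi_c=(1-\bar z)(1-zA(z)),\qquad\Pi_e=(1-z)B(z).\tag{11}$$
In other words, $c_{-1}=1$, and for $k\ge1$,
$$c_k=a_{k-1}-a_k,\qquad e_k=b_{k-1}-b_k,$$
with all other entries zero. Nonnegativity of $c$ and $e$, together with $w(1)=1$, gives (3).

Conversely, each representation (3) of $w$ defines a certificate through (11). Condition (C2) is vacuous because $c_{-1}=1$. Since $\operatorname{Re}\Pi_c=\rho_A$ and $\operatorname{Re}\Pi_e=\rho_B$, Proposition 1 proves (a).

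Suppose that $w=1$. In the same way, (10) forces $\chi_e^+(z)=z$. Rescale so that $\kappa_e=1$, and put $zA=\chi_e^-$ and $B=v\,(1-zA)$. Then
$$\Pi_e=(1-z)(1-\bar zA(\bar z)),\qquad\Pi_c=(1-\bar z)B(\bar z),$$
and nonnegativity again gives (3). Conversely, these formulas satisfy (C1) for every representation (3) of $v$. They satisfy (C2) because $A(1)<1$, so $B$ and $v$ have the same zeros on the circle. This proves (b). ∎

### D. Proof of Theorem 2

If $L^*>0$, then $\tau\ge1$ by Theorem 1(c), and (4) gives $L^*\le4\tau-2$. For FIXED, the representation $A=\alpha$, $B=\eta$ has level $2(1+\alpha)/\eta=4\tau-2$.

Suppose that $v=1$ and equality holds. Take a certificate (11) of maximal level. By (4), $E_1=E_2$, so $e$ is supported on $\{1\}$ and $B$ is constant. The level equals $2C_2/E_2$, so (2) at $z=-1$ gives
$$\sum_{k\text{ odd}}c_k\ \ge\ \sum_kk^2c_k.$$
Thus $c$ is supported on $\{\pm1\}$ and $A$ is constant. The rule is FIXED.

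For the last claim, choose $\lambda$ with $4|\tau|+1<\lambda<L/2$. Put $\omega=2\pi/K$, $\zeta=e^{i\omega}$ and $g^t=-\epsilon\cos\omega t$. Then $p^t=\epsilon\operatorname{Re}(J\zeta^t)+O(\epsilon^3)$, where
$$J=\bar\zeta w(\bar\zeta)v(\bar\zeta)=1-i\tau\omega+O(\omega^2).$$
For fixed $K$,
$$\tilde\sigma_k(g)=\tfrac12K\epsilon^2\operatorname{Re}\Big[\overline{(\lambda J+1)}\,(\lambda J-1)(1-\zeta^k)\Big]+O(\epsilon^4).$$
For $0<k<K$ we have $|\arg(1-\zeta^k)|\le\pi/2-\omega/2$. For large $K$,
$$\left|\arg\frac{\lambda J-1}{\lambda J+1}\right|=\frac{2\lambda|\tau|}{\lambda^2-1}\,\omega+O(\omega^2)<\frac\omega2.$$
Hence all $\tilde\sigma_k(g)$ are positive for small $\epsilon$, and Lemmas 4 and 3 apply. ∎

### E. Proof of Theorem 3

By symmetry, assume $\alpha\ge\gamma$. Note that $2\tau=\ell(\alpha)+\ell(\gamma)$.

*Lower bound.* Take $A=\alpha$ and $B=(1-\alpha)(1-\gamma)/(1-\gamma z)$. Then $\rho_A=(1+\alpha)(1-\cos\omega)$. For any certificate (11),
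$$E_1=B(1),\qquad E_2=B(1)+2B'(1),\qquad\rho_B\le E_2(1-\cos\omega).\tag{12}$$
Here $E_2=(1-\alpha)\ell(\gamma)$, so $L^*\ge2\ell(\alpha)/\ell(\gamma)$.

*Upper bound.* Take any representation (3), and put $G=(1-zA)/(1-\alpha z)$. Then $B$ is a positive multiple of $G/(1-\gamma z)$.

We claim that all $G_k\ge0$. This is clear if $\gamma=0$. Otherwise, note that $G_{k+1}=\alpha G_k-a_k\le\alpha G_k$. If $G_j<0$, it follows that $\gamma^{-k}G_k\le\gamma^{-j}G_j$ for all $k\ge j$. But $b_k$ is a positive multiple of $\sum_{i\le k}\gamma^{-i}G_i$, so it would eventually be negative. This proves the claim.

Therefore $B'(1)/B(1)\ge\gamma/(1-\gamma)$, that is, $E_2/E_1\ge\ell(\gamma)$. By (4),
$$L^*\le4\tau/\ell(\gamma)-2=2\ell(\alpha)/\ell(\gamma).$$

*Smooth fields.* All constants below are absolute. Put $s=1-\alpha\gamma\le2(1-\gamma)$. Then $\tau=s/((1-\alpha)(1-\gamma))$, so $s\tau\le2L^*$. Also $L^*\ge2$. If $s$ exceeds a fixed positive constant, Theorem 2 proves the claim. We may thus assume that $s$ is small.

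Fix a smooth function $y$ of least period one that rises slowly from $1$ to $2$ and falls back quickly. If the fall is quick enough,
$$\int_0^1y'y''\operatorname{sech}^2y=\int_0^1y'^3\operatorname{sech}^2y\,\tanh y<0.$$
With $P=-\tanh y$, there is then a $\nu>0$ such that $\int_0^1(y'+\nu y'')P'=0$. Also $\int_0^1yP'=0$.

Let $K=\lceil1/(\nu s)\rceil$ and $\theta^t=y(t/K)$. Solving $\theta=Wg$ gives
$$g^t=\theta^t+\tau(\theta^t-\theta^{t-1})+\frac\tau s(\theta^{t+1}-2\theta^t+\theta^{t-1}).$$
Thus $p^t=P(t/K)$ and $g^t=U(t/K)$, where, in the $C^1$ norm,
$$U=y+\frac\tau K\big(y'+\nu y''+O(1/K)\big).$$
Put $\Lambda=1+\tau/K=O(L^*)$. Then $\|U\|_{C^1}=O(\Lambda)$ and $\int_0^1UP'=O(\Lambda/K)$. Now expand
$$\tilde\sigma_k=\tfrac{\lambda^2}2\|(1-S^k)p\|^2-\tfrac12\|(1-S^k)g\|^2+\lambda\langle g,(S^k-S^{-k})p\rangle.$$
Represent $k$ modulo $K$ so that $\xi=k/K$ satisfies $1/K\le|\xi|\le1/2$. We estimate the three terms.

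- The integral $\int_0^1\xi^{-2}(P(x+\xi)-P(x))^2\,dx$ extends to a positive continuous function on $|\xi|\le1/2$, and its Riemann sums converge uniformly. So $\|(1-S^k)p\|^2\ge\epsilon_0K\xi^2$ for large $K$.
- We have $\|(1-S^k)g\|^2=O(K\Lambda^2\xi^2)$.
- The last inner product equals $2K\xi\big(\int_0^1UP'+O(\Lambda/K)\big)+O(K\Lambda\xi^2)$, which is $O(K\Lambda\xi^2)$.

All $\tilde\sigma_k$ are therefore positive when $\lambda$ is a large constant times $\Lambda$. Lemmas 4 and 3 finish the proof. ∎

### F. Remaining Claims of Section 4

For ADHOC and for the window of marginals, take $A=0$ and $B=v$ in Theorem 1(b). The ratio there is constant in $\omega$, equal to $4/\eta-2$ and $2M$ respectively. Both values match the upper bound of Theorem 2.

If $w$ is fading, then $w_k\ge b_0a_0^k$. For finitely supported $w$ this forces $A=0$ and $B=w$, so $w$ is fading exactly when it is nonincreasing. In that case, with $v=1$, we have $\rho_A=1-\cos\omega$, $C_2=1$ and $E_2=2\tau-1$. Then (4) and (12) give $L^*=2/(2\tau-1)$. The remaining rows follow directly from Theorems 1(c), 2 and 3.

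## References

[1] P. Baqué, T. Bagautdinov, F. Fleuret and P. Fua. Principled parallel mean-field inference for discrete random fields. arXiv:1511.06103, 2015.

[2] P. Krähenbühl and V. Koltun. Parameter learning and convergent inference for dense random fields. *ICML*, 2013.

[3] Đ. K. Lê-Huu and K. Alahari. Regularized Frank-Wolfe for dense CRFs: generalizing mean field and beyond. *NeurIPS*, 2021.

[4] C. M. Marcus and R. M. Westervelt. Stability and convergence of analog neural networks with multiple-time-step parallel dynamics. *Physical Review A*, 42, 1990.

[5] G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

[6] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

[7] A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

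[8] A. Kharitenko. Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails. arXiv:2607.23599, 2026.

[9] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[10] K. Fotopoulos, M. Helcig, K. Deck and J. Alsbach. Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104, 2026.

[11] Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split. arXiv:2612.18620, 2026.

[12] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.
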